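# A Convexity Proof of the Convergence Bound for Independent Subnetwork Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Subnetwork Training (IST) distributes both the data and the model across workers, at the price of a biased gradient estimator. The main theorem of Shulgin and Richtárik (2024) bounds the resulting error on heterogeneous quadratic problems. Their proof combines a smoothness inequality with a weighted Fenchel–Young inequality and tunes two auxiliary parameters. We prove the theorem without these ingredients. Each step of the method is a convex combination of the current model and one fixed vector, plus independent centered noise, so the bound follows from a single use of convexity. The argument covers every step size in $(0,1]$ and gives the optimal coefficient $1$ on the bias term. We also obtain both parts of their interpolation theorem from one calculation.

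## 1 Introduction

Large models are trained on many machines at once. Dividing the data spreads out the computation, and compressing the messages reduces the traffic (Alistarh et al., 2017). Neither helps a worker that cannot store the model. For such workers, the model has to be divided as well.

### 1.1 The need for a simpler analysis

**IST.** In the method of Yuan et al. (2022), each worker trains its own part of a network. Shulgin and Richtárik (2024), abbreviated SR below, analyze a version with one local step on quadratic losses. Their main result, Theorem 2, bounds the average squared gradient norm by an $\mathcal O(1/K)$ term, a variance term, and a bias term that persists as the step size decreases. We use the numbering of their arXiv version.

**Submodel training.** Later work treats more general losses by putting the random masks into the objective (Demidovich et al., 2025; Deng et al., 2025). The quadratic model remains useful because its bias can be written down exactly. It is therefore worth having a proof that shows where each term of the bound comes from.

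### 1.2 Summary of contributions

- A proof of SR's Theorem 2, under the same assumptions, in which one use of convexity replaces the descent analysis. The whole argument is Section 4.1 together with Appendix B.2.
- An exact expression for the slack in the resulting bound, which shows that its constants and its step size range are sharp.
- Short derivations of SR's interpolation theorem and of the parameterized quadratic bounds in their appendix.

## 2 Formalism and setup

There are $n$ workers, and the goal is to minimize

$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac12x^\top \mathbf L_ix-x^\top b_i,\qquad x\in\mathbb R^d. \tag{1}
$$

The matrices $\mathbf L_i$ are symmetric, and their mean $\mathbf L:=\frac1n\sum_i\mathbf L_i$ is positive definite. Put $\bar b:=\frac1n\sum_i b_i$, $x^\star:=\mathbf L^{-1}\bar b$ and $\|x\|_{\mathbf M}^2:=x^\top\mathbf Mx$.

Since $\nabla f(x)=\mathbf L(x-x^\star)$, three measures of error are the same convex function:

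$$
F(x):=\|x-x^\star\|_{\mathbf L}^2=2\big(f(x)-f(x^\star)\big)=\|\nabla f(x)\|_{\mathbf L^{-1}}^2. \tag{2}
$$

In round $k$, worker $i$ receives the submodel $\mathbf C_i^kx^k$, where the *sketch* $\mathbf C_i^k$ is a random symmetric positive semidefinite matrix. The tuples $(\mathbf C_1^k,\dots,\mathbf C_n^k)$ are independent and identically distributed over $k$. Starting from a fixed $x^0$, the method is

$$
x^{k+1}=x^k-\gamma g^k,\qquad g^k=\frac1n\sum_{i=1}^n\mathbf C_i^k\nabla f_i(\mathbf C_i^kx^k)=\mathbf B^kx^k-z^k, \tag{3}
$$

where $\mathbf B^k:=\frac1n\sum_i\mathbf C_i^k\mathbf L_i\mathbf C_i^k$ and $z^k:=\frac1n\sum_i\mathbf C_i^kb_i$.

The main theorem concerns SR's rescaling of the permutation compressors of Szlendak et al. (2022).

**Definition 1 (Scaled permutation sketch).** Let $n=d$, and suppose that each $\mathbf D_i:=\operatorname{Diag}(\mathbf L_i)$ is positive definite. For a uniformly random permutation $\pi$ of $\{1,\dots,n\}$, set

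$$
\mathbf C_i:=\sqrt{n/[\mathbf L_i]_{\pi_i,\pi_i}}\;e_{\pi_i}e_{\pi_i}^\top, \tag{4}
$$

where $e_1,\dots,e_d$ is the standard basis.

### 2.1 Issues with the existing proof

SR write the conditional mean of $g^k$ as $\mathbf L^{-1}\nabla f(x^k)+h$, where $h$ is a constant bias. They insert this into the smoothness inequality, separate the variance, and expand a square. The expansion leaves a term $\langle\nabla f(x^k),h\rangle$ of unknown sign, which they bound by the Fenchel–Young inequality with a parameter $\beta$. They then restrict $\gamma$ so that the remaining descent coefficient is at least a second parameter $c$.

We keep only the separation of the variance and the final telescoping sum. The term of unknown sign never appears.

### 2.2 Simplifications taken

We work in SR's model, with exact submodel gradients, the update (3) and quadratic losses, and we add no assumptions. Their Appendix C contains a separate result for general smooth losses, which we do not treat.

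## 3 Results in the interpolation case

When all $b_i$ vanish, the sketches may be arbitrary, subject to one moment condition.

**Theorem 1 (SR, Theorem 1).** *Apply the method (3) to the problem (1) with $b_i\equiv0$. Suppose that $\mathbf W:=\frac12\mathbb E[\mathbf L\mathbf B^k+\mathbf B^k\mathbf L]\succeq0$ and that, for some $\theta>0$,*

$$
\mathbb E[\mathbf B^k\mathbf L\mathbf B^k]\preceq\theta\,\mathbf W. \tag{5}
$$

*Let $\mu:=\lambda_{\min}(\mathbf L^{-1/2}\mathbf W\mathbf L^{-1/2})$ and $0<\gamma\le1/\theta$. Then, for all $K\ge1$ and $k\ge0$,*

$$
\frac1K\sum_{t=0}^{K-1}\mathbb E\|\nabla f(x^t)\|^2_{\mathbf L^{-1}\mathbf W\mathbf L^{-1}}\le\frac{2\big(f(x^0)-\mathbb Ef(x^K)\big)}{\gamma K}, \tag{6}
$$

$$
\mathbb E\|x^k-x^\star\|_{\mathbf L}^2\le(1-\gamma\mu)^k\|x^0-x^\star\|_{\mathbf L}^2. \tag{7}
$$

SR prove (6) and (7) separately. By (2), their two calculations coincide, so Appendix B.1 does the calculation once. This is our only change to that proof.

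## 4 Irreducible bias in the general case

From now on the $b_i$ are arbitrary and the sketches are those of Definition 1.

### 4.1 The method as an averaging process

The scaling in (4) gives $\mathbf C_i\mathbf L_i\mathbf C_i=n\,e_{\pi_i}e_{\pi_i}^\top$. A permutation uses each coordinate once, so for every realization

$$
\mathbf B^k=\mathbf I,\qquad g^k=x^k-z^k. \tag{8}
$$

Each $\pi_i$ is uniform, so $\mathbb E\mathbf C_i=n^{-1/2}\mathbf D_i^{-1/2}$ and

$$
x^\infty:=\mathbb Ez^k=\frac1{n^{3/2}}\sum_{i=1}^n\mathbf D_i^{-1/2}b_i. \tag{9}
$$

Put $\xi^k:=z^k-x^\infty$. This vector has mean zero and is independent of $x^k$, and the update (3) reads

$$
x^{k+1}=(1-\gamma)x^k+\gamma x^\infty+\gamma\xi^k. \tag{10}
$$

Up to noise, the method moves a fraction $\gamma$ of the way to $x^\infty$. SR's bias vector is $h:=x^\star-x^\infty$, so $\|h\|_{\mathbf L}^2=F(x^\infty)$ is the error at this destination.

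### 4.2 Convergence analysis

Applying convexity of $F$ to (10) gives the main result.

**Theorem 2.** *Apply the method (3) with the sketches (4) to the problem (1). Assume that $\mathbb E\|g^k-\mathbb E[g^k\mid x^k]\|_{\mathbf L}^2\le\sigma^2$. Then, for all $0<\gamma\le1$ and $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|_{\mathbf L^{-1}}^2\le\frac{2\big(f(x^0)-\mathbb Ef(x^K)\big)}{\gamma K}+\|h\|_{\mathbf L}^2+\gamma\sigma^2. \tag{11}
$$

*In particular, SR's Theorem 2 holds: for $\beta\in(0,\frac12)$ and $0<\gamma\le\frac{1/2-\beta}{1/2+\beta}$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|_{\mathbf L^{-1}}^2\le\frac{2\big(f(x^0)-\mathbb Ef(x^K)\big)}{\gamma K}+\big(2\beta^{-1}(1-\gamma)+\gamma\big)\|h\|_{\mathbf L}^2+\gamma\sigma^2. \tag{12}
$$

By (8), the variance assumption says exactly that $s^2:=\mathbb E\|\xi^k\|_{\mathbf L}^2\le\sigma^2$. The number $s^2$ is finite and depends only on the data. SR leave the conditioning on $x^k$ implicit. Reading their assumption without it only adds the variance of $x^k$ to the left side, so $s^2\le\sigma^2$ holds under that reading too.

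The step size condition for (12) is equivalent to $\beta\le\frac{1-\gamma}{2(1+\gamma)}$. The bias coefficient in (12) is therefore at least $4+5\gamma$, compared with $1$ in (11).

**Remark 1 (Sharpness).** Take $\sigma=s$. For every $\gamma>0$, the right side of (11) minus its left side equals

$$
\frac{1-\gamma}{K}\sum_{k=0}^{K-1}\mathbb E\|x^k-x^\infty\|_{\mathbf L}^2, \tag{13}
$$

as shown in Appendix B.3. Equality holds when $K=1$ and $x^0=x^\infty$, so neither the bias coefficient nor the variance coefficient can be lowered in a bound valid for all $K$ and $x^0$. If $\gamma>1$ and $x^0\ne x^\infty$, then (11) is false.

**Homogeneous case.** SR precondition the common loss so that its matrix has unit diagonal, and write $\tilde b$ for its linear term. The sketch (4) is then $\sqrt n\,e_{\pi_i}e_{\pi_i}^\top$, and $z^k=\tilde b/\sqrt n$ is deterministic. Theorem 2 applies with $\sigma=0$.

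### 4.3 Comparison to previous works

**The original analysis (Shulgin and Richtárik, 2024).** Several of our ingredients appear in SR. They derive the expectation of (10) in their Section 4.1 and state (8) in the homogeneous case. The cancellation behind (8) is also implicit in their computation of $\mathbb E[\mathbf B^k\mathbf L\mathbf B^k]$. They use the last equality in (2) after the main proof, to pass to function values. Our contribution is to start from these identities and let convexity do the rest.

Chapter 2 of Shulgin's dissertation (2026) is based on the same paper. We have seen its overview and parts of that chapter, but not its proofs.

**SGD with biased gradients (Ajalloeian and Stich, 2020).** This is the shortest alternative route known to us. Consider SGD on a $1$-smooth function $\phi$, with squared bias at most $\zeta^2$, variance at most $\sigma^2$ and $\gamma\le1$. Their Lemma 2 gives

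$$
\mathbb E[\phi(y^{k+1})\mid y^k]\le\phi(y^k)-\tfrac\gamma2\|\nabla\phi(y^k)\|^2+\tfrac\gamma2\zeta^2+\tfrac{\gamma^2}2\sigma^2.
$$

They do not discuss IST. However, substituting $y=\mathbf L^{1/2}x$ and using SR's decomposition of the estimator makes the lemma applicable with $\zeta=\|h\|_{\mathbf L}$, and this also yields (11). We therefore claim no priority for the constants.

That route still requires computing the mean of the estimator and separating the variance. It also requires the change of variables and the rest of the proof of a descent lemma for biased gradients. The defining inequality of a convex function replaces both in our proof.

**Averaged iterations and surrogate objectives.** Using convexity along an averaged step is a classical device for iterations of the kind introduced by Mann (1953). The view that a biased distributed method heads for the solution of a different problem appears in Charles and Konečný (2021) for local updates, and in Demidovich et al. (2025) and Deng et al. (2025) for submodels. We use no result from these papers.

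## 5 Conclusions and future work

With scaled permutation sketches, the simplified IST iteration is a moving average of independent vectors. The bias term in its convergence bound is the error at their common mean, and the variance term comes from their fluctuations.

The proof needs only $\mathbf B^k=\mathbf I$ from the structure of the sketches, which allows the extension to $n\ne d$ in Appendix B.5. We do not know an equally short argument for several local steps or for non-quadratic losses.

## Appendix A. Basic facts

Let $y$ and $\xi$ be independent square-integrable random vectors with $\mathbb E\xi=0$. Then $\mathbb E[(y-x^\star)^\top\mathbf L\xi]=0$, so

$$
\mathbb EF(y+\gamma\xi)=\mathbb EF(y)+\gamma^2\,\mathbb E\|\xi\|_{\mathbf L}^2. \tag{14}
$$

Under Definition 1, each $x^k$ and $\xi^k$ takes finitely many values, so integrability is automatic.

Throughout the proofs we write $r_k:=\mathbb EF(x^k)$. By (2),

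$$
r_k=\mathbb E\|\nabla f(x^k)\|_{\mathbf L^{-1}}^2,\qquad r_0-r_K=2\big(f(x^0)-\mathbb Ef(x^K)\big). \tag{15}
$$

## Appendix B. Proofs

### B.1 Interpolation case: proof of Theorem 1

Here $x^\star=0$ and $z^k=0$. For any fixed $x$, condition (5) and $\gamma\theta\le1$ give

$$
\begin{aligned}
\mathbb EF(x-\gamma\mathbf B^kx)&=F(x)-2\gamma\,x^\top\mathbf Wx+\gamma^2x^\top\mathbb E[\mathbf B^k\mathbf L\mathbf B^k]x\\
&\le F(x)-\gamma\,x^\top\mathbf Wx\;\le\;(1-\gamma\mu)F(x).
\end{aligned}
$$

Taking $x\ne0$ shows that $1-\gamma\mu\ge0$. Now condition on $x^k$ and take $x=x^k$. Since $x^\top\mathbf Wx=\|\nabla f(x)\|^2_{\mathbf L^{-1}\mathbf W\mathbf L^{-1}}$, summing the first bound in expectation gives (6). Iterating the second gives (7). ∎

### B.2 General case: proof of Theorem 2

By (10) and (14), and then by convexity of $F$,

$$
\begin{aligned}
r_{k+1}&=\mathbb EF\big((1-\gamma)x^k+\gamma x^\infty\big)+\gamma^2s^2\\
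&\le(1-\gamma)r_k+\gamma F(x^\infty)+\gamma^2s^2.
\end{aligned} \tag{16}
$$

Since $F(x^\infty)=\|h\|_{\mathbf L}^2$ and $s^2\le\sigma^2$, this gives

$$
r_k\le\frac{r_k-r_{k+1}}{\gamma}+\|h\|_{\mathbf L}^2+\gamma\sigma^2.
$$

Averaging over $k=0,\dots,K-1$ and using (15) proves (11). Under the conditions for (12) we have $\gamma<1$ and $2\beta^{-1}(1-\gamma)+\gamma\ge1$, so (12) follows. ∎

The remaining subsections are supplements and are not used in either proof.

### B.3 Sharpness: proof of Remark 1

For all $u,v\in\mathbb R^d$ and all real $\gamma$, expanding the squares gives

$$
F\big((1-\gamma)u+\gamma v\big)=(1-\gamma)F(u)+\gamma F(v)-\gamma(1-\gamma)\|u-v\|_{\mathbf L}^2.
$$

Hence the second line of (16) minus the first is $\gamma(1-\gamma)\mathbb E\|x^k-x^\infty\|_{\mathbf L}^2$. Dividing by $\gamma$ and averaging gives (13).

Both $h$ and $s$ can be nonzero. Take $n=d=2$, $\mathbf L_1=\mathbf L_2=\mathbf I$, $b_1=2e_1$ and $b_2=0$. Then $z^k$ equals $\sqrt2\,e_1$ or $0$ with equal probability, so $h=(1-1/\sqrt2)e_1$ and $s^2=1/2$. ∎

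### B.4 The parameterized bounds

SR's appendix also gives versions that trade the speed of convergence against the size of the neighborhood. These follow by changing the weights in the convexity step. With general weights, that step is equivalent to Young's inequality, so we claim no new idea here.

**Theorem 3.** *In the setting of Theorem 2, let $c,\beta>0$ and $0<\gamma\le\min\{1,\frac{1-c-\beta}{\beta+1/2}\}$. Put*

$$
R:=\Big(\frac{1-\gamma}{4c\beta}+\frac{\gamma}{2c}\Big)\|h\|_{\mathbf L}^2+\frac{\gamma}{2c}\sigma^2.
$$

*Then*

$$
\frac1K\sum_{k=0}^{K-1}r_k\le\frac{f(x^0)-\mathbb Ef(x^K)}{c\gamma K}+R,\qquad r_K\le(1-2c\gamma)^Kr_0+R.
$$

*Proof.* Apply convexity of $\|\cdot\|_{\mathbf L}^2$ to the points $u=x^k-x^\star$ and $-h/(2\beta)$, with weights proportional to $1-\gamma$ and $2\beta\gamma$:

$$
\|(1-\gamma)u-\gamma h\|_{\mathbf L}^2\le(1-\gamma+2\beta\gamma)\Big((1-\gamma)\|u\|_{\mathbf L}^2+\frac{\gamma}{2\beta}\|h\|_{\mathbf L}^2\Big).
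$$

The coefficient of $\|u\|_{\mathbf L}^2$ is nonnegative and equals $1-2\gamma\big(1-\beta-\gamma(\frac12-\beta)\big)$. By the step size condition it is at most $1-2c\gamma$. The first line of (16) therefore gives

$$
r_{k+1}\le(1-2c\gamma)r_k+2c\gamma R.
$$

Summing proves the first claim, and iterating proves the second. ∎

Enlarging $1/(4\beta)$ to $1/\beta$ gives SR's Theorem 3 for the sketches (4). Taking $\sigma=0$ in the homogeneous case then gives their Theorems 4 and 5 for $\gamma\le1$, a restriction that their proofs also use.

### B.5 Generalization to $n\ne d$

Let $S_1,\dots,S_n$ be random nonempty subsets of $\{1,\dots,d\}$ that cover each coordinate exactly $m$ times, drawn afresh in each round. Let $\mathbf U_i$ be the matrix with columns $e_j$, $j\in S_i$. Assume that $\mathbf U_i^\top\mathbf L_i\mathbf U_i\succ0$ always, and set

$$
\mathbf C_i:=\sqrt{n/m}\;\mathbf U_i\big(\mathbf U_i^\top\mathbf L_i\mathbf U_i\big)^{-1/2}\mathbf U_i^\top.
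$$

Then $\mathbf C_i\mathbf L_i\mathbf C_i=\frac nm\mathbf U_i\mathbf U_i^\top$, and so $\mathbf B^k=\frac1m\sum_i\mathbf U_i\mathbf U_i^\top=\mathbf I$. Consequently (10) holds with $x^\infty:=\mathbb Ez^k$. Theorems 2 and 3 hold with $h:=x^\star-x^\infty$, by the same proofs.

For $n=qd$, take singletons and $m=q$. For $d=qn$, take a uniformly random partition into blocks of size $q$ and $m=1$.

In the latter case with $q>1$, diagonal scaling is not enough. Suppose that $\mathbf L_i\equiv\mathbf L$ has unit diagonal and $\mathbf C_i=\sqrt n\,\mathbf U_i\mathbf U_i^\top$. Two distinct coordinates share a block with probability $\frac{q-1}{d-1}$, so

$$
\mathbb E\mathbf B^k=\mathbf I+\frac{q-1}{d-1}(\mathbf L-\mathbf I).
$$

The corresponding calculation in SR's appendix omits the second term. This does not affect their Theorems 1 and 2.
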